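# Flat-top bootstrap confidence intervals at the exact mean square optimal bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

The residual bootstrap for flat-top kernel regression is studied at the oracle bandwidth that exactly minimizes the mean square error at a point. The design is fixed, the errors are i.i.d. with finite variance, and the regression function is Lipschitz. The kernel belongs to a class of band-limited flat-top kernels that contains the example of McMurry and Politis. It is shown that, on a dense open set of points, the limiting bias vanishes at some fixed bandwidth. At such points the bootstrap interval has asymptotically nominal coverage and length of order $n^{-1/2}$. The same holds almost everywhere if the function is Gevrey, that is, if its $p$th derivative grows no faster than $p^{ap}$ for some $a$. This condition is nearly sharp. With derivatives growing no faster than $p^{Cp\log\log\log p}$, there can be a set of measure arbitrarily close to one on which no bandwidth removes the bias and the coverage has lower limit zero.

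## 1 Introduction

This article asks whether an infinite order kernel still corrects its own bias at the bandwidth that is best for the function being estimated. McMurry and Politis [10] proved that the residual bootstrap with a flat-top kernel needs no explicit bias correction when the regression function $r$ has $k$ continuous derivatives and the bandwidth $h$ is proportional to $n^{-1/(2k+1)}$. This is the optimal rate for the smoothness class. However, their argument rests on the bias being $o(h^k)$, and for that very reason doubling $h$ asymptotically halves the mean square error. Their theorem therefore does not cover the bandwidth that minimizes the error for the given $r$.

In the usual analysis, bias and standard deviation have the same order at the optimal bandwidth, and an uncorrected interval undercovers. Remedies have been developed by Hall and Horowitz [6], Calonico, Cattaneo and Farrell [3], and Armstrong and Kolesár [1]. An exception occurs when the bias vanishes at a fixed bandwidth. In density estimation with nonnegative kernels, Hazelton [8] and Sain and Scott [11] found such zero-bias bandwidths in regions of convexity. For flat-top kernels they exist when the target is band-limited, and Chacón, Montanero and Nogales [4] showed that band-limitation is necessary for an integrated error of order $1/n$. A nonzero function supported on an interval is never band-limited.

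We show that, point by point, the exception is typical for the flat-top kernels of Definition 1. Zero-bias bandwidths exist on a dense open set for every Lipschitz $r$. They exist at almost every point of any region where $r$ is Gevrey, with no condition on shape or spectrum. At these points the uncorrected bootstrap is consistent at the exact optimal bandwidth, and the rate is parametric. Infinite differentiability is not enough for the almost everywhere statement: we construct a function just outside the Gevrey classes for which the interval fails at most points.

The optimal bandwidth depends on $r$. Our results describe the target of local bandwidth selection, as pursued by Härdle and Bowman [7]. We do not claim that a data-driven rule can attain it.

The bias of a flat-top estimator has a spectral gap, and such functions are known to oscillate *in space*. See Eremenko and Novikov [5] for sign changes and Ulanovskii [12] for the size of the positivity set; our Lemma 3 is in this tradition. Here we need oscillation *in the bandwidth at a fixed point*, which spatial oscillation does not force. The proofs also borrow two classical devices: controlling a function of one sign through its Mellin transform, as in Landau's oscillation theorem, and the gambler's doubling strategy.

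Section 2 describes the estimator and states the results on its bias. Section 3 gives the consequences for the bootstrap, Section 4 gives examples, and Section 5 contains the proofs.

## 2 Description of the Estimator

We observe $Y_i=r(x_i)+\epsilon_i$ at points $0<x_1<\dots<x_n<1$. Put $s_0=0$, $s_n=1$, and $s_i=(x_i+x_{i+1})/2$ otherwise. With $K_h=h^{-1}K(\cdot/h)$, the Gasser–Müller estimator is

$$\hat r_h(x)=\sum_{i=1}^n w_i(x,h)Y_i,\qquad w_i(x,h)=\int_{s_{i-1}}^{s_i}K_h(x-y)\,dy .$$

Throughout, $K$ satisfies the following definition.

**Definition 1** *A regular flat-top kernel is a function $K(v)=(2\pi)^{-1}\int\lambda(\xi)e^{-i\xi v}d\xi$, where $\lambda$ is even and infinitely differentiable, $0\le\lambda\le1$, $\lambda=1$ on $[-c,c]$ for some $c>0$, and $\lambda(\xi)=0$ for $|\xi|\ge1$. In addition, for some $\gamma>0$, $\vartheta\in(0,1)$ and $C<\infty$:*

*(a) $1-\lambda(c+\varepsilon)\ge\exp(-\varepsilon^{-\gamma})$ for all small $\varepsilon>0$;*

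*(b) $|K(v)|\le C\exp(-|v|^\vartheta)$ for all $v$.*

The model is that of [10].

**Assumption 1** *The point $x_i$ is the $(i-1/2)/n$ quantile of a positive Lipschitz density $f$ on $[0,1]$.*

**Assumption 2** *The $\epsilon_i$ are i.i.d. with mean zero and variance $\sigma^2\in(0,\infty)$.*

**Assumption 3** *The function $r$ is Lipschitz on $[0,1]$ and is not identically zero.*

Set $r=0$ outside $[0,1]$, and define the limiting bias, boundary effects included, by

$$\beta(x,h)=K_h*r(x)-r(x).$$

The cells $[s_{i-1},s_i]$ have length of exact order $1/n$, so uniformly in $x$ and $h$,

$$E\hat r_h(x)-r(x)=\beta(x,h)+O(1/n).\tag{1}$$

We call $r$ *Gevrey* on an open set $U\subset(0,1)$ if each compact interval $J\subset U$ has a constant $a$ with $\sup_J|r^{(p)}|\le p^{ap}$ for all integers $p\ge2$. Lebesgue measure is written $|\cdot|$.

**Theorem 1** *Let Assumption 3 hold.*

*(i) For every $H>0$, the points $x$ at which $\beta(x,\cdot)$ takes both signs on $(0,H]$ form a dense open subset of $(0,1)$.*

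*(ii) If $r$ is Gevrey on $U$, then for almost every $x\in U$, $\beta(x,h)$ changes sign infinitely often as $h\to0$.*

Since $\beta$ is continuous in $h$, each sign change gives a zero-bias bandwidth.

**Theorem 2** *For every $\varepsilon\in(0,1)$ there are $r\in C^\infty[0,1]$, a constant $C$, and a set $G\subset(0,1)$ with $|G|>1-\varepsilon$, such that*

$$\sup_{[0,1]}|r^{(p)}|\le p^{Cp\log\log\log p}\quad\text{for all large }p,$$

*and $\beta(x,h)<0$ for all $x\in G$ and all $h>0$.*

**Remark:** Condition (a) is used only for Theorem 1(ii), and condition (b) only for Theorem 2. We do not locate the exact boundary between the two growth conditions.

## 3 Bootstrap Confidence Intervals

Fix $H>0$. For each $x$, let $h_n(x)$ minimize $E[\hat r_h(x)-r(x)]^2$ over $1/n\le h\le H$, and write $\hat r(x)=\hat r_{h_n(x)}(x)$. We use the algorithm of [10], with each point smoothed at its own optimal bandwidth in both stages.

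1. Fix $\eta\in(0,1/2)$ and compute $Y_i-\hat r(x_i)$ for $x_i\in[\eta,1-\eta]$.
2. Center these residuals and draw $\epsilon_1^*,\dots,\epsilon_n^*$ from them with replacement.
3. Smooth $Y_i^*=\hat r(x_i)+\epsilon_i^*$ at $x$ with bandwidth $h_n(x)$, obtaining $\hat r^*(x)$.
4. For $\alpha\in(0,1)$, report $I_n(x)=[\hat r(x)-q^*_{1-\alpha/2},\ \hat r(x)-q^*_{\alpha/2}]$, where $q^*$ denotes a bootstrap quantile of $\hat r^*(x)-E^*\hat r^*(x)$.

Let $d_2$ be the Mallows metric.

**Theorem 3** *Let Assumptions 1–3 hold.*

*(i) If $x\in(0,1)$ and $\beta(x,h)=0$ for some $h\in(0,H]$, then $\liminf h_n(x)>0$ and*

$$d_2\left(\sqrt n[\hat r(x)-r(x)],\ \sqrt n[\hat r^*(x)-E^*\hat r^*(x)]\right)\to_P0 .$$

*Moreover, $P(r(x)\in I_n(x))\to1-\alpha$ and $|I_n(x)|=O_P(n^{-1/2})$. These conclusions hold on a dense open subset of $(0,1)$, and almost everywhere on any open set where $r$ is Gevrey.*

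*(ii) The function and set in Theorem 2 can be chosen so that*

$$\liminf_{n\to\infty}P(r(x)\in I_n(x))=0\quad\text{for every }x\in G .$$

**Remark:** The function in (ii) is infinitely differentiable, so the theorem of [10] applies to it for every $k$. On $G$, the bootstrap is thus valid at each of the bandwidths $n^{-1/(2k+1)}$ and fails at the optimal one.

## 4 Examples

The kernel used in the simulations of [10] has $c=0.05$ and

$$\lambda(\xi)=\exp\left[-0.25\exp\{-0.25/(\xi-0.05)^2\}/(1-\xi)^2\right],\qquad 0.05<\xi<1.$$

It satisfies (a) with $\gamma=3$. Near each end of this range, $\lambda$ is a composition of analytic functions and the Gevrey function $w\mapsto e^{-1/w^2}1_{\{w>0\}}$. Hence $\lambda$ is Gevrey, and repeated integration by parts gives (b).

EXAMPLE I: Both test functions in [10] are analytic, so Theorem 3(i) applies at almost every point. It also applies almost everywhere to any nonzero continuous spline, and to $r(x)=1+x(1-x)$. For this last function, $r(x+y)+r(x-y)<2r(x)$ whenever $x\in(0,1)$ and $y\ne0$. A symmetric nonnegative kernel therefore has no zero-bias bandwidth at any point.

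EXAMPLE II: Exceptional points can occur in Theorem 1(ii). Let $g\not\equiv0$ be even, Gevrey and supported in $[-1/4,1/4]$, with Fourier transform $\check g$. If $r(x)=(g*g)(x-1/2)$, then for every $h$,

$$\beta(1/2,h)=-\frac1{2\pi}\int[1-\lambda(h\xi)]\,\check g(\xi)^2\,d\xi<0 .$$

## 5 Technical Proofs

The letter $C$ denotes a constant that may change between occurrences. For Theorem 1 we may assume $|r|\le1$. Put

$$u(x,t)=\beta(x,1/t),\qquad \mu_x(p)=\int_0^\infty|u(x,t)|\,t^{p-1}dt .$$

Then $|u|\le C_0:=1+\|K\|_1$. For real $p\ge1$, call $x$ *$(p,T)$-small* if $\mu_x(p)\le T^p$. For such a point, splitting the integral at $T$ gives

$$\mu_x(q)\le(C_0+1)T^q,\qquad1\le q\le p.\tag{2}$$

We begin with two preliminary results.

**Lemma 1** *If $b,d>0$ and $bd$ is large enough, there is an even probability density $\phi_{b,d}$ whose Fourier transform vanishes outside $[-b,b]$ and whose mass outside $[-d,d]$ is at most $e^{-bd/7}$.*

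PROOF: Take the Jackson-type density proportional to $(\sin w/w)^{2m}$, where $w=by/(2m)$ and $m=\lfloor bd/6\rfloor$. The integral of this function over $w$ is at least $m^{-1/2}$. The region $|y|>d$ has $|w|>3$ and contributes at most $6\cdot9^{-m}/(2m-1)$. $\square$

**Lemma 2** *The set of $x\in(0,1)$ with $\liminf_{p\to\infty}\mu_x(p)^{1/p}/p<\infty$ has measure zero.*

PROOF: The function
$$t\mapsto u(x,t)=t\int_0^1K(t(x-y))r(y)\,dy-r(x)$$
is entire of exponential type and bounded on the real line. Any such function that is not identically zero satisfies $\int\log^-|u|\,(1+t^2)^{-1}dt<\infty$ [9, Chapter III].

Suppose $\mu_x(p)\le(Ap)^p$ for arbitrarily large $p$. Then $\int_{3Ap}^{6Ap}|u|\,dt/t\le3^{-p}$, so $|u|\le4\cdot3^{-p}$ on at least half of $[3Ap,6Ap]$. These intervals contribute amounts bounded away from zero to the logarithmic integral. Hence $u(x,\cdot)\equiv0$. Taking $t=0$ gives $r(x)=0$, and then $K_h*r(x)=0$ for all $h$.

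If this happened on a set of positive measure, the entire functions $K_h*r$ would all vanish. Letting $h\to0$ would contradict Assumption 3. $\square$

PROOF OF THEOREM 1(i): The set $\{x\in(0,1):u(x,t)\ge0\text{ for all }t\ge1/H\}$ is relatively closed. It suffices to show that it has empty interior, since the same then holds for $-r$.

Suppose it contains $[x_0-3d,x_0+3d]$. For large $t$, let $\chi=1_{[x_0-2d,x_0+2d]}*\phi_{ct,d}$. Since $K_{1/t}*\chi=\chi$, we have $\int_{\mathbb R}u(y,t)\chi(y)\,dy=0$. Also $\chi\ge1/2$ on $[x_0-d,x_0+d]$, and the integral of $\chi$ over $|y-x_0|>3d$ is at most $4de^{-ctd/7}$. Therefore

$$\int_{x_0-d}^{x_0+d}|u(y,t)|\,dy\le Ce^{-ctd/7}.$$

For almost every $y$ in this interval, $\int_0^\infty|u(y,t)|e^{ctd/8}dt$ is finite, and so $\mu_y(p)^{1/p}=O(p)$. This contradicts Lemma 2. $\square$

For part (ii), we show that a bias of one sign on a set of positive measure improves the Gevrey bound $\mu_x(p)\le p^{ap}$ until it contradicts Lemma 2. Each improvement has two steps. Lemma 3 gives a better bound at most points of an interval, and Lemma 5 recovers the points that were lost.

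**Lemma 3** *Let $V$ be a real trigonometric polynomial of period one whose frequencies $k$ satisfy $k_1\le|k|\le k_2$, where $1\le k_1\le k_2$ are integers. For $\varepsilon,\Lambda>0$, with measures taken in $[0,1]$,*

$$|\{|V|>\Lambda\varepsilon\}|\le\frac{16k_2}{k_1}\,|\{V<-\varepsilon\}|+\frac4\Lambda .$$

PROOF: Put $w=|V|+\Lambda\varepsilon$. Choose a basis $P_1,\dots,P_{k_1}$ of the span of $\{e^{2\pi ikx}:0\le k<k_1\}$ that is orthonormal in $L^2(w\,dx)$ and orthogonal in $L^2(dx)$. Let $Q=\sum|P_j|^2$. Then

$$\int QV=0,\qquad\int Qw=k_1,\qquad\int Q\le k_1/(\Lambda\varepsilon).$$

For each $x$ there is a $P$ in the span with $\int|P|^2w=1$ and $|P(x)|^2=Q(x)$. The polynomial $|P|^2V$ has at most $4k_2$ nonzero Fourier coefficients, each of modulus at most one. Hence $Q|V|\le4k_2$, and

$$\int Q|V|=2\int_{\{V<0\}}Q|V|\le8k_2|\{V<-\varepsilon\}|+2k_1/\Lambda .$$

For a lower bound, let $e_j=P_j/\|P_j\|_2$, so that $\sum|e_j|^2=k_1$. Jensen's inequality gives $\|P_j\|_2^2=(\int|e_j|^2w)^{-1}\le\int|e_j|^2/w$. Summing over $j$ gives $\int Q\le k_1\int1/w$. Thus

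$$\int Q|V|=k_1-\Lambda\varepsilon\int Q\ge k_1\int\frac{|V|}{w}\ge\frac{k_1}2|\{|V|>\Lambda\varepsilon\}|.\qquad\square$$

Now let $r$ be Gevrey on $U$, and fix a compact interval $J_0\subset U$. Call $m$ *admissible* if it is even, smooth, zero near the origin, and equal to a constant $m_\infty$ for large $|\xi|$. If $\Psi$ is the inverse Fourier transform of $m-m_\infty$, write

$$m(D/t)r=m_\infty r+\Psi_{1/t}*r,\qquad\tilde m(z)=\int_0^\infty m(\xi)\xi^{-z-1}d\xi .$$

The choice $m=\lambda-1$ gives $m(D/t)r=u(\cdot,t)$.

**Lemma 4** *For $x\in J_0$ there is a function $M_x$, analytic in $\operatorname{Re}z>0$, such that for every admissible $m$,*

$$\int_0^\infty[m(D/t)r](x)\,t^{z-1}dt=\tilde m(z)M_x(z),\tag{3}$$

*with absolute convergence. For a constant $C_1$ independent of $x\in J_0$,*

$$|M_x(z)|\le(2|z|)^{C_1\operatorname{Re}z},\qquad\operatorname{Re}z\ge1.\tag{4}$$

PROOF: Use a Gevrey cutoff to write $r=r_1+r_2$, where $r_1$ is Gevrey with compact support and $r_2$ vanishes near $J_0$. Put $\Gamma_*(z)=-\pi^{-1}\Gamma(z+1)\sin(\pi z/2)$ and

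$$M_x(z)=\frac1{2\pi}\int|\xi|^z\check r_1(\xi)e^{-i\xi x}d\xi+\Gamma_*(z)\int r_2(y)|x-y|^{-z-1}dy ,$$

where $\check r_1(\xi)=\int r_1(y)e^{i\xi y}dy$. For $r_1$, (3) is Fubini's theorem on the Fourier side. For $r_2$, it is Fubini's theorem together with

$$\int_0^\infty v^z\Psi(v)\,dv=\Gamma_*(z)\tilde m(z).$$

For $0<\operatorname{Re}z<2$, this identity follows from $m(\xi)=\int\Psi(v)(\cos\xi v-1)\,dv$ and $\int_0^\infty(1-\cos w)w^{-z-1}dw=-1/(2\Gamma_*(z))$. It extends to $\operatorname{Re}z>0$ by analyticity.

Let $q=\operatorname{Re}z\ge1$. The Gevrey bound on the derivative of $r_1$ of order $\lceil q\rceil+2$ bounds the first term of $M_x$ by $(2q)^{Cq}$. Stirling's formula gives $|\Gamma_*(z)|\le C|z|^{q+1/2}$, and the last integral has modulus at most $C^q$. $\square$

Fix $\theta\in(\gamma/(1+\gamma),1)$ and define $\nu>0$ by $1+3\nu=2/(1+\theta)$. Fix an even, nonnegative, nonzero bump $\psi$ supported in $1\le|\xi|\le2$, such that the $j$th derivative of $\psi(e^w)$ is bounded by $C^{j+1}j^{(1+\nu)j}$. Put $W_t=\psi(D/t)r$.

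**Lemma 5** *There are $C_2$, depending only on $K$ and these choices, and $q_0$ with the following property. If $q\ge q_0$, $T\ge1$, and $x\in J_0$ is $(2q,T)$-small, then*

$$|W_t(x+y)+W_t(x-y)|\le(C_2T/t)^q\quad\text{whenever }t|y|\le q^{1+\nu}.$$

PROOF: We first bound $M_x$ on a long vertical segment. The function

$$\kappa(z)=\int_0^\infty[1-\lambda(ce^w)]e^{-zw}dw$$

satisfies $|\kappa|\le1$ on $\operatorname{Re}z\ge1$. Let $R=q^{1+3\nu}$. Restricting the integral to $[\varepsilon,2\varepsilon]$ with $\varepsilon=R^{-1/(1+\gamma)}$, condition (a) gives $\kappa(R)\ge\exp(-R^\theta)$ for large $q$.

For $b\in[q/2,3q/2]$, the Poisson inequality for $\log|\kappa|$ in the half-plane $\operatorname{Re}z>b$, applied at the point $R$, gives

$$\int_{-2R}^{2R}\log\frac1{|\kappa(b+i\tau)|}\,d\tau\le CR^{1+\theta}=Cq^2 .$$

So for $|\tau|\le R$, the average of $\log(1/|\kappa|)$ over the disc of radius $q/2$ about $q+i\tau$ is at most $Cq$.

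By (2) and (3) with $m=\lambda-1$, we have $|\kappa(z)(cT)^{-z}M_x(z)|\le C_0+1$ on this disc. Subharmonicity of $\log|(cT)^{-z}M_x(z)|$ now yields

$$|M_x(q+i\tau)|\le(CT)^q,\qquad|\tau|\le R.\tag{5}$$

Next fix $|\omega|\le q^{1+\nu}$ and take $m(\xi)=2\psi(\xi)\cos\omega\xi$. Then $|\tilde m(z)|\le C$ for $z=q+i\tau$. On $[0,\log2]$, Cauchy's estimate with radius $j/(|\omega|+j)$ bounds the $j$th derivative of $\cos(\omega e^w)$ by $[C(|\omega|+j)]^j$. Integrating by parts $N$ times in $w=\log\xi$ therefore gives

$$|\tilde m(z)|\le\left[C(N^{1+\nu}+|\omega|)/|z|\right]^N .$$

Take $N=\lceil4(C_1q+1)/\nu\rceil$. For large $q$ and $|\tau|>R$, the numerator is at most $q^{1+2\nu}\le|z|^{1-\nu/2}$. By (4), $|\tilde m(z)M_x(z)|\le|z|^{-2}$ in this range. Mellin inversion of (3), together with (5), now gives for all $t>0$

$$|[m(D/t)r](x)|\le t^{-q}\{CR(CT)^q+1\}\le(C_2T/t)^q .$$

The choice $\omega=ty$ proves the lemma. $\square$

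Fix $t_0\ge1$ and consider the closed set

$$\mathcal E=\{x\in J_0:u(x,t)\ge0\text{ for all }t\ge t_0\}.$$

On this set, (3) with $m=\lambda-1$ gives

$$\mu_x(p)\le c^{-p}|M_x(p)|+2C_0t_0^p,\qquad p\ge1.\tag{6}$$

**Lemma 6** *For every sufficiently large $B$ there are $\delta\in(0,1)$, $C_B\ge1$ and $p_0$ with the following property. Let $J\subset J_0$ be an interval of length $L$, and suppose*

$$p\ge p_0,\qquad C_Bp\le LT\le p^{1+\nu/2}.$$

*Let $F\subset\mathcal E\cap J$ be a measurable set of $(p,T)$-small points with $|J\setminus F|\le\delta L$. Then every point of $F$ is $(p/8,T/\sqrt B)$-small.*

PROOF: Since $T\ge p$, we may assume $T/B\ge t_0$. Define

$$v(x)=\int_{T/B}^{BT}u(x,t)\frac{dt}t-\int_{BT}^{B^3T}u(x,t)\frac{dt}t .$$

The terms $r(x)$ cancel, so the Fourier transform of $v$ is supported in $cT/B\le|\xi|\le B^3T$. Also $|v|\le4C_0\log B$. On $F$, the first integral is nonnegative and the second has modulus at most $B^{-p}$.

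Put $d=L/200$, and let $J'$ be $J$ with length $d$ removed from each end. Set

$$\chi=1_{J'}*\phi_{cT/(2B),\,d},\qquad V(x)=\sum_{k\in\mathbb Z}(\chi v)(x+kL).$$

Then $V$ is a trigonometric polynomial of period $L$. After rescaling, Lemma 3 applies to it with $k_2/k_1\le4B^4/c$.

For $C_B$ large, Lemma 1 gives $\sum_{k\ne0}\chi(x+kL)\le B^{-2p}$ on $J$. It also gives $\chi\ge1/2$ at points of $J$ at least $2d$ from the ends. For large $p$ we thus have $|V-\chi v|\le B^{-p}$ on $J$, and $V\ge-2B^{-p}$ on $F$.

Choose $\delta$ with $(64B^4/c+1)\delta\le0.04$, and apply Lemma 3 with $\varepsilon=2B^{-p}$ and $\Lambda=100$. After also discarding $J\setminus F$ and the two end zones, we obtain $S\subset F$ with $|J\setminus S|\le L/10$ and $|v|\le402B^{-p}$ on $S$. Because $S\subset\mathcal E$,

$$\int_{T/B}^{BT}|u(x,t)|\frac{dt}t\le403B^{-p},\qquad x\in S.$$

Splitting at $T/B$ and $BT$ gives $\mu_x(p/2)\le(C_0+404)(T/B)^{p/2}$. With $q=p/4$ and $T_1=2T/B$, the points of $S$ are therefore $(2q,T_1)$-small for large $p$.

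Now let $y$ be any point of $F$. The pairs $(y_1,y_3)\in J^2$ for which $y_2=y_1+y_3-y$ lies in $J$ have area at least $L^2/2$. Each condition $y_j\in J\setminus S$ removes area at most $L^2/10$. Hence $y=y_1-y_2+y_3$ for some $y_1,y_2,y_3\in S$.

Reflect $y$ in $y_1$ to get $y'$, and reflect $y'$ in $y_2$ to get $y''$. Reflecting $y''$ in $y_3$ returns $y$. Each point reflected is within $L$ of the corresponding center, and

$$2W_t(y)=[W_t(y)+W_t(y')]-[W_t(y')+W_t(y'')]+[W_t(y'')+W_t(y)].$$

For large $p$ we have $BTL\le q^{1+\nu}$, so Lemma 5 gives

$$|W_t(y)|\le\tfrac32(C_2T_1/t)^q,\qquad t\le BT.$$

By (2), $y$ itself is $(2q,2T)$-small. Lemma 5 with zero shift gives $|W_t(y)|\le(2C_2T/t)^q$, which we use for $t>BT$. For $t<T_1$ we use $|W_t|\le C$. The three bounds yield

$$\int_0^\infty|W_t(y)|\,t^{q/2-1}dt\le(CT/B)^{q/2},$$

where $C$ does not depend on $B$. Since $\tilde\psi(q/2)\ge2^{-q/2}/C$, equations (3) and (6) give $\mu_y(p/8)\le(C_3T/B)^{p/8}$, with $C_3$ independent of $B$. It remains to take $B\ge C_3^2$. $\square$

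PROOF OF THEOREM 1(ii): It suffices to prove $|\mathcal E|=0$. The theorem then follows by taking countably many $J_0$ and $t_0$, and repeating the argument for $-r$. Suppose $|\mathcal E|>0$.

Choose $a\ge C_1+2$ so large that Lemma 6 applies with $B=8^{4a}$. By (4) and (6), all points of $\mathcal E$ are $(P,P^a)$-small for large $P$. Put $m=\lfloor9a/\nu\rfloor+1$. By the Lebesgue density theorem, there is an interval $I\subset J_0$ with

$$|I\setminus\mathcal E|\le\delta^m|I|/2.$$

This interval does not depend on $P$.

For a large integer $P$, define

$$p_i=8^{-i}P,\qquad T_i=B^{-i/2}P^a=(p_i^2/P)^a,\qquad\ell_i=C_Bp_i/T_i .$$

The $\ell_i$ increase geometrically from $\ell_0\in[P^{-a},|I|]$. Let $i_*$ be the first index with $\ell_i>|I|$. For $i<i_*$ we have $T_i\ge p_i$, and hence $p_i\ge\sqrt P$.

Put $Q=\lfloor P^{\nu/8}\rfloor$. For $i<i_*$, let $L_i$ be the smallest of the numbers $|I|Q^{-j}$, $j=0,1,\dots$, that is at least $\ell_i$. For large $P$,

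$$C_Bp_i\le L_iT_i\le QC_Bp_i\le p_i^{1+\nu/2},$$

and the nondecreasing sequence $L_i$ takes at most $m$ values.

Start with $F_0=\mathcal E\cap I$. Given $F_i$, partition $I$ into cells $J$ of length $L_i$. Let $F_{i+1}$ be the union of the sets $F_i\cap J$ over those cells with $|J\setminus F_i|\le\delta L_i$. By Lemma 6 and induction, all points of $F_i$ are $(p_i,T_i)$-small.

We always have $|I\setminus F_{i+1}|\le\delta^{-1}|I\setminus F_i|$. Moreover, $F_{i+1}=F_i$ whenever $L_i=L_{i-1}$. Points are thus lost at no more than $m$ steps, and $|F_{i_*}|\ge|I|/2$.

On $F_{i_*}$ we have $\mu_x(p)\le(C_Bp/|I|)^p$ for $p=p_{i_*}\ge\sqrt P/8$. The points that belong to this set for infinitely many $P$ have measure at least $|I|/2$. This contradicts Lemma 2. $\square$

Theorem 2 is built from the following polynomial. It adds rapidly oscillating cosines with increasing weights, and stops at the first one that is at least $1/2$.

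**Lemma 7** *Let $A$ be a sufficiently large multiple of $6$, and let $L$ be an integer with $1\le L\le\log A$. There is a real trigonometric polynomial $g$ of period one, with mean zero, degree at most $2A^{L-1}$, and $|g|\le4^L$, such that*

$$g(x)\ge1/3\quad\text{and}\quad g(x)-K_h*g(x)\ge-\exp(-A^{\vartheta/3})\ \text{ for all }h>0$$

*on a periodic set $\Omega$ with $|[0,1]\setminus\Omega|\le(2/3)^L+8LA^{-1/2}$.*

PROOF: Put $Z=[1/6,5/6)+\mathbb Z$, $\rho=A^{-1/2}$, and $\chi=1_Z*\phi_{\pi A/2,\rho}$. Then $\chi$ has degree at most $A/4$ and takes values in $[0,1]$. At distance at least $\rho$ from $\partial Z$, it is within $e^{-\sqrt A/5}$ of $1_Z$. Define

$$g(x)=\sum_{i=0}^{L-1}4^iD_i(x)\cos(2\pi A^ix),\qquad D_i(x)=\prod_{0\le l<i}\chi(A^lx).$$

The frequencies of the $i$th term have modulus between $A^i/2$ and $3A^i/2$.

Let $\Omega$ consist of those $x$ for which all $A^lx$, $0\le l<L$, are more than $2\rho$ from $\partial Z$, and at least one lies outside $Z$. The events $A^lx\in Z$ depend on different base-$A$ digits of $x$, which gives the measure bound.

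Fix $x\in\Omega$, and let $k$ be the first index with $A^kx\notin Z$. Then $\cos(2\pi A^kx)\ge1/2$. For $|y-x|\le\rho A^{1-i}$,

$$|D_i(y)-1_{\{i\le k\}}|\le Le^{-\sqrt A/5}.$$

If $\pi hA^i\ge1$, convolution with $K_h$ annihilates both the $i$th term and its cosine factor. Otherwise, condition (b) bounds the mass of $|K_h(x-\cdot)|$ outside this neighborhood by $C\exp(-A^{\vartheta/2}/2)$. So for every $h$, up to an error of at most $\exp(-A^{\vartheta/3})$, the quantity $g(x)-K_h*g(x)$ equals

$$\sum_{i\le k}4^i[1-\lambda(2\pi hA^i)]\cos(2\pi A^ix).$$

If $\lambda(2\pi hA^k)\ne0$, then $2\pi hA^i<1/A\le c$ for $i<k$. Only the last term remains, and it is nonnegative. Otherwise the sum is at least $4^k/2-(4^k-1)/3\ge1/2$. This proves the second inequality. Taking $h$ large, so that $K_h*g=0$, proves the first. $\square$

PROOF OF THEOREM 2: Let $j_0$ be large. For $j\ge j_0$, put

$$A_j=6^{2^j},\qquad L_j=\lceil5\log j\rceil,\qquad N_j=A_j^{L_j},\qquad a_j=\exp(-A_{j-1}^{\vartheta/3}/2).$$

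Take $g_j,\Omega_j$ from Lemma 7. With $d=\varepsilon/4$, define

$$\bar r(x)=\sum_{j\ge j_0}a_jg_j(N_jx),\qquad r=\bar r\,1_{[0,1]},$$

$$G=\{x\in[d,1-d]:N_jx\in\Omega_j\text{ for all }j\ge j_0\}.$$

The exceptional measures are summable, so $|G|>1-\varepsilon$ for large $j_0$. We may also assume that $\sum_{i\ge j}a_i4^{L_i}\le2a_j4^{L_j}\le1$ for all $j\ge j_0$.

The frequencies of the $j$th term have modulus in $[N_j,2N_{j+1}/A_j]$. Bernstein's inequality gives

$$\|\bar r^{(p)}\|_\infty\le\sum_ja_j4^{L_j}N_{j+1}^p,\qquad\text{where }\log N_{j+1}\le C2^j\log j .$$

For a large constant $C'$, the terms with $2^j>C'\log p$ have $N_{j+1}^p\le a_j^{-1/2}$, and their sum is bounded. The other terms sum to at most $p^{Cp\log\log\log p}$ for large $p$. This proves the derivative bound.

Fix $x\in G$ and put $b_j=1/(2\pi N_j)$. Given $h$, let $j\ge j_0$ be the first index with $h\ge b_j$. The contributions to $\bar r(x)-K_h*\bar r(x)$ are as follows.

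- A term of index $i\ge j$ is annihilated by $K_h$, so it contributes at least $a_i/3$.
- The term of index $j-1$, if present, contributes at least $-a_j^2$.
- Earlier terms are reproduced exactly by $K_h$, and contribute zero.

The total is at least $a_j/4$.

We next show that the boundary term $|K_h*(\bar r-r)(x)|$ is at most $a_j/8$ when $j_0$ is large. If $j>j_0$, then $h<1/A_{j-1}$, and (b) gives the sufficient bound $C\exp(-(dA_{j-1})^\vartheta/2)$. If $j=j_0$, integrate by parts using the primitive of $\bar r$ that vanishes at $0$ and $1$. This gives the bound $Cd^{-1}\sum_ia_i4^{L_i}/N_i$, which also suffices.

Since the $a_j$ decrease, for every $j\ge j_0$ we obtain

$$\beta(x,h)\le-a_j/8\quad\text{for all }h\ge b_j.\tag{7}$$

As $b_j\to0$, the theorem follows. $\square$

We record one more property of this function. For $j>j_0$, put $b_j'=cA_{j-1}b_j/2$, which lies in $[b_j,b_{j-1})$. At this bandwidth, terms of index below $j$ are reproduced exactly and the others are annihilated. Hence

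$$|\beta(x,b_j')|\le3\cdot4^{L_j}a_j,\qquad x\in G.\tag{8}$$

PROOF OF THEOREM 3: Fix $x$. Write $B_n(h)$ and $V_n(h)$ for the bias and variance of $\hat r_h(x)$, and put $h_n=h_n(x)$. By Riemann summation, uniformly on compact subsets of $(0,H]$,

$$nV_n(h)\to V(h):=\sigma^2\int_0^1\frac{K_h(x-y)^2}{f(y)}\,dy>0.\tag{9}$$

There are also positive constants $c_1,c_2$ such that, for large $n$,

$$\frac{c_1}{nh}\le V_n(h)\le\frac{c_2}{nh},\qquad1/n\le h\le H.\tag{10}$$

The upper bound is the Cauchy–Schwarz inequality on each cell, and is uniform in $x$. For the lower bound with $h$ small, the $O(nh)$ cells within a large fixed multiple of $h$ from $x$ have weights summing to at least $1/2$, and Cauchy–Schwarz applies again. The remaining $h$ are covered by (9).

The bootstrap is handled as in [10]. Comparison with $h=n^{-1/3}$ shows that the mean square error of $\hat r$ tends to zero uniformly on $[\eta,1-\eta]$. Let $F$ be the error law, and let $F_n$ and $\tilde F_n$ be the empirical laws of the retained errors and the centered residuals.

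Pair each residual with its error. This bounds $d_2(F_n,\tilde F_n)$ by the root mean square of the pilot errors plus the absolute value of the average retained error, and both are $o_P(1)$. Also $d_2(F_n,F)\to_P0$ by [2, Lemma 8.4]. Coupling the mean-zero summands independently gives

$$V_n(h_n)^{-1/2}\,d_2\left(\hat r(x)-E\hat r(x),\ \hat r^*(x)-E^*\hat r^*(x)\right)\le\sigma^{-1}d_2(F,\tilde F_n)\to_P0.\tag{11}$$

(i) By (1) and (9), the mean square error at a zero of $\beta(x,\cdot)$ is $O(1/n)$. The same is then true at $h_n$. By (10), $h_n$ stays away from zero, and by (1), each of its limit points $\bar h$ is a zero of $\beta(x,\cdot)$. Along a subsequence with $h_n\to\bar h$, optimality gives

$$nB_n(h_n)^2\le nB_n(\bar h)^2+nV_n(\bar h)-nV_n(h_n)\to0 .$$

Thus $\sqrt nB_n(h_n)\to0$ along the full sequence, and (11) proves convergence in $d_2$.

The weights are $O(1/n)$ and $V_n(h_n)$ has exact order $1/n$. By Lindeberg's theorem, the standardized estimator is asymptotically standard normal. The coverage and length statements now follow from (11). The last assertion follows from Theorem 1.

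(ii) Let $x\in G$. Write $R_n=B_n(h_n)^2+V_n(h_n)$ and $v_n=V_n(h_n)/R_n$. For large $j$, consider the range

$$(b_j'a_j^2)^{-1}\le n\le(b_ja_j^2)^{-1}.\tag{12}$$

Here $1/n=o(a_j)$, and

$$a_j^2/C\le R_n\le C\,16^{L_j}a_j^2.\tag{13}$$

The upper bound follows from (1), (8) and (10) at $h=b_j'$. The lower bound follows from (1) and (7) when $h_n\ge b_j$, and from (10) otherwise.

Fix an integer $M\ge2c_2/c_1$, and use the bandwidth $h_n$ at sample size $Mn$. The variance is at least halved, and the bias changes by $O(1/n)$. Since $R_n\ge c_1/(nH)$, this gives

$$R_{Mn}\le R_n\left(1-v_n/2+Cn^{-1/2}\right).$$

The endpoints of (12) have ratio $cA_{j-1}/2$. If $\liminf v_n>0$, then $R_n$ would fall across this range by a factor of at least $\exp(c'2^j)$ for some $c'>0$. But (13) allows only a power of $j$. Hence $v_n\to0$ along a subsequence.

Along that subsequence, $|B_n(h_n)|/V_n(h_n)^{1/2}\to\infty$. By Chebyshev's inequality and (11), both $\hat r(x)-E\hat r(x)$ and the bootstrap quantiles are $O_P(V_n(h_n)^{1/2})$. The coverage therefore tends to zero along it. $\square$
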